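# Unconditional Worst-case Optimality of Submodular Extensions for Marginal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Every submodular extension of an energy function gives an upper bound on its log-partition function. Pansari, Russell and Kumar argued that, for Potts and hierarchical Potts models, the extensions derived from the Kleinberg–Tardos linear program (LP) are worst-case optimal. Their argument rests on hardness of approximation, so it needs a complexity assumption and covers only efficiently computable competitors. We remove both restrictions for all tree encodings, which include the two encodings that they use. We show that (i) once the edges of any tree-metric model are subdivided often enough, no extension improves on the LP-based bound by more than an additive $\epsilon$, at any temperature; (ii) the best worst-case factor of any extension family, computable or not, is therefore exactly the integrality gap of the LP, and the same holds for the $P^n$ Potts model; and (iii) optimality fails on individual instances: for some dense Potts models an explicit extension is tighter by an arbitrarily large amount.

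## 1 Introduction

Djolonga and Krause (2014) bounded the partition function of a submodular energy by optimising over its modular lower bounds. Zhang et al. (2015) carried the method over to multi-label conditional random fields (CRFs). Labelings are encoded as sets, and the energy is extended to a submodular function on all sets. The values given to the sets that encode no labeling determine the quality of the bound.

Pansari et al. (2018, 2019) asked which extension is best. For Potts and hierarchical Potts models they gave extensions whose Lovász extensions are the LP objectives of Kleinberg and Tardos (2002). Propositions 2 and 4 of their 2018 paper state that these are worst-case optimal. The justification is that beating the integrality gap of the LP is Unique Games hard (Manokaran et al., 2008; see Ene et al., 2013, for higher-order problems). A proof of the Unique Games Conjecture has since been announced (OpenAI, 2026). Even with it, the argument assumes $\mathrm P\ne\mathrm{NP}$ and says nothing about extensions that are hard to find or to evaluate.

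The closest unconditional result is due to Kolmogorov (2010, Theorem 11): for pairwise energies with two labels, roof duality dominates every bisubmodular relaxation. Windheuser et al. (2012) construct optimal relaxations within a generalisation of roof duality to linearly ordered labels. Lower bounds for small LPs, such as those of Ghosh and Tulsiani (2016), do not settle our question, because an extension can define an LP of exponential size.

In this work we prove optimality from the submodular inequality alone. First, we show that a long path in the CRF prevents every extension from doing better than the LP. The LP-based extension is then optimal up to an additive $\epsilon$ on *each* sufficiently subdivided instance, at every temperature. Second, we deduce the exact worst-case guarantee for each fixed tree metric, and for the $P^n$ Potts model. Third, we answer the question of Pansari et al. (2018) whether a better extension can exist for a particular instance. It can, so Kolmogorov's instance-wise theorem has no analogue for Potts models with many labels.

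## 2 Preliminaries

**Submodular Functions** Consider a family of subsets of a finite set $V$ that is closed under union and intersection. A function $F$ on this family is *submodular* if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all members $A,B$. We write $s(A)=\sum_{u\in A}s_u$, and $[\cdot]$ is the Iverson bracket.

**Lovász Extension** For $F:2^V\to\mathbb R$ with $F(\emptyset)=0$, the extended polymatroid and the Lovász extension are
$$EP(F)=\{s: s(A)\le F(A)\ \ \forall A\subseteq V\},\qquad f(z)=\int_0^1F(\{u:z_u>\theta\})\,d\theta\quad (z\in[0,1]^V).$$

**Property 1** (Edmonds, 1970). *If $F$ is submodular, then $f(z)=\max_{s\in EP(F)}\langle s,z\rangle$. In particular $f$ is convex.*

**Property 2** (Lovász, 1983). *Let $\Gamma$ be submodular on a family closed under union and intersection. Let $X$ be a random member of the family, and let $z_u=\Pr(u\in X)$. Then $\{u:z_u>\theta\}$ is in the family for $0\le\theta<1$, and*
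$$\int_0^1\Gamma(\{u:z_u>\theta\})\,d\theta\le\mathbb E\,\Gamma(X).$$

To see this, consider the laws with marginals $z$ that minimise $\mathbb E\Gamma(X)$, and take one that maximises $\mathbb E|X|^2$. Replacing two incomparable sets by their union and intersection shows that its support is a chain. It is therefore the law of the level sets of $z$.

**Tree Metrics** Let $\mathcal L=\{1,\dots,L\}$, with $L\ge2$, be the set of leaves of a rooted tree. Let $p_i$ be the set of non-root nodes on the path from the root to $i$, including $i$. Lengths $l_v\ge0$ define
$$d(i,j)=\sum_{v\in p_i\triangle p_j}l_v,$$
which we assume positive for $i\ne j$. The Potts model is the star with lengths $1/2$. Hierarchical Potts models are trees with geometrically decreasing lengths. We do not need that restriction.

**Energy Functions** The class $\mathcal E_d$ consists of the energies
$$E(x)=\sum_{a\in\mathcal X}\phi_a(x_a)+\sum_{(a,b)\in\mathcal N}w_{ab}\,d(x_a,x_b),\qquad \phi\ge0,\ w\ge0,$$
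on finite simple graphs $(\mathcal X,\mathcal N)$. We write $N=|\mathcal X|$ and $Z(E)=\sum_xe^{-E(x)}$.

## 3 Review: Upper Bounds from Submodular Extensions

**Set Encoding** Any rooted tree with leaf set $\mathcal L$ defines a *tree encoding*. The ground set consists of the pairs $(a,v)$ of a variable and a non-root node. A labeling $x$ is encoded by $A_x=\{(a,v):v\in p_{x_a}\}$. The star gives the 1-of-$L$ encoding. The tree of a hierarchical Potts model gives the meta-label encoding of Pansari et al. (2018).

An *extension* of $E$ is a submodular function $F$ on all subsets of such a ground set, with $F(\emptyset)=0$ and $F(A_x)=E(x)$ for all $x$. Its encoding tree need not be the tree of the metric.

**Upper Bound with Temperature** For $s\in EP(F)$, put $\sigma_a(i)=\sum_{v\in p_i}s_{av}$. The bound on $T\log Z(E/T)$ is
$$U_T(F)=\inf_{s\in EP(F)}\sum_aT\log\sum_ie^{-\sigma_a(i)/T}.$$
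At $T=0$ the summand is read as $-\min_i\sigma_a(i)$.

Let $\Delta$ be the set of tuples $y=(y_a)$ of distributions on $\mathcal L$, and let $\mathcal H(y)$ be the sum of their entropies. Let $y_a(v)$ be the mass of the labels below $v$. We write $f(y)$ for the value of $f$ at $z_{av}=y_a(v)$. The variational formula for log-sum-exp, the minimax theorem and Property 1 give the usual dual form (compare Djolonga and Krause, 2015):
$$U_T(F)=\max_{y\in\Delta}\ \big(T\,\mathcal H(y)-f(y)\big).\tag{1}$$
In particular, for $\lambda>0$,
$$-\lambda\min_\Delta f\ \le\ U_1(\lambda F)\ \le\ N\log L-\lambda\min_\Delta f.\tag{2}$$

**The LP-based Extension** In the encoding given by the tree of $d$, the extension of Pansari et al. (2018) is
$$F_{\rm tree}(A)=\sum_{a}\sum_{i\in\mathcal L}\phi_a(i)[(a,i)\in A]+\sum_{(a,b)\in\mathcal N}w_{ab}\sum_vl_v\big[|A\cap\{(a,v),(b,v)\}|=1\big].$$
For the star we call it $F_{\rm Potts}$. Its Lovász extension is the Kleinberg–Tardos objective
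$$f_{\rm tree}(y)=\sum_a\langle\phi_a,y_a\rangle+\sum_{(a,b)\in\mathcal N}w_{ab}W(y_a,y_b),\qquad W(y_a,y_b)=\sum_vl_v|y_a(v)-y_b(v)|.$$
Put $\mathrm{LP}(E)=\min_\Delta f_{\rm tree}$. The *integrality gap* $\gamma_d$ is the least $\alpha\ge1$ such that $\min E\le\alpha\,\mathrm{LP}(E)$ throughout $\mathcal E_d$. For the Potts model, $2-2/L\le\gamma_d\le2$ (Kleinberg and Tardos, 2002).

## 4 Worst-case Optimality via Long Paths

**Worst-case Guarantees** An *extension family* $\mathcal F$ assigns an extension to each energy in a class. We allow any assignment, including one that changes the encoding tree from instance to instance.

Equation (9) of Pansari et al. (2018) calls a family optimal if no other family is tighter on all instances. If "tighter" is strict, $F_{\rm tree}$ passes this test trivially, because its bound is exact when $w=0$. If it means never worse and sometimes better, Section 7 shows that $F_{\rm Potts}$ fails the test. What the hardness argument controls is the worst-case factor, so we make that the definition.

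For $\alpha\ge1$, call $\mathcal F$ *$(\alpha,\kappa)$-accurate* on a class if every energy in the class satisfies
$$U_1(\mathcal F(E))\le\frac1\alpha\log Z(E)+\kappa N.\tag{3}$$

**Wires** Our main tool applies to arbitrary energies. Fix a finite set of *core* variables and any function $E^\circ$ of their labels. Fix also finitely many *wires*. A wire $e$ has two distinct ends $a_e,b_e$ in the core, and a potential $d_e:\mathcal L^2\to\mathbb R$ with $d_e(i,i)=0$. The energy $E^{[n]}$ is $E^\circ$ plus, for each wire $e$, a path of $n$ edges from $a_e$ to $b_e$. The path has new interior variables, and each of its edges carries the potential $d_e$.

A distribution $\nu$ on core labelings is *balanced* if, for each wire, $(x_{a_e},x_{b_e})$ has the same law as $(x_{b_e},x_{a_e})$. It defines a point $y^\nu\in\Delta$ for $E^{[n]}$. Core variables receive their marginals, and the interior variables of a wire receive the common marginal of its ends.

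**Proposition 1.** *Fix the core energy, the wires and $\epsilon>0$. There is $n_0$ such that, for every $n\ge n_0$, every extension $F$ of $E^{[n]}$, every balanced $\nu$ and every $T\ge0$,*
$$U_T(F)\ \ge\ T\,\mathcal H(y^\nu)-\mathbb E_\nu E^\circ-\epsilon.$$
(Proof in appendix)

The right-hand side contains no wire cost, although the ends of a wire may often disagree under $\nu$. Thus an extension cannot charge for disagreement across a long wire whose ends have equal marginals.

The proof passes to a limit in which only the order of the values along a wire matters. In that limit we separate the two ends of each wire by placing the full set of tree nodes between them. On labelings, the average cost of this separator is at most that of a modular function of the ends. We then apply Property 2, remove the separators, and recover that whole cost.

## 5 Potts and Hierarchical Potts Models

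**Subdivided Instances** For $E\in\mathcal E_d$, define $E_n\in\mathcal E_d$ by replacing each edge $(a,b)$ with a path of $n$ edges of weight $w_{ab}$. The new variables have zero unary potentials. By the triangle inequality, $\min E_n=\min E$.

**Proposition 2.** *Let $d$ be a tree metric, $E\in\mathcal E_d$ and $\epsilon>0$. For all sufficiently large $n$, every extension $F$ of $E_n$ satisfies*
$$U_T(F)\ \ge\ U_T(F_{\rm tree}(E_n))-\epsilon\qquad\text{for all }T\ge0.$$
(Proof in appendix)

The error $\epsilon$ is the total over the model. It does not grow with the number of new variables.

**Worst-case Optimal Submodular Extension** We can now determine all achievable guarantees.

**Proposition 3.** *For every tree metric $d$, the following are equivalent:*

1. *some extension family is $(\alpha,\kappa)$-accurate on $\mathcal E_d$;*
2. *$\alpha\ge\gamma_d$ and $\kappa\ge\log L$;*
3. *the family $F_{\rm tree}$ is $(\alpha,\kappa)$-accurate on $\mathcal E_d$.*

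(Proof in appendix)

This holds separately for each number of Potts labels and for each hierarchical Potts tree.

## 6 The $P^n$ Potts Model

Fix $k\ge2$ and consider the $P^n$ Potts energies (Kohli et al., 2007)
$$E(x)=\sum_a\phi_a(x_a)+\sum_cw_c\,[x\text{ is not constant on }c],$$
where $\phi,w\ge0$ and each clique $c$ has between $2$ and $k$ variables. In the 1-of-$L$ encoding they have the standard label-by-label extension (compare Zhang et al., 2015; Osokin and Vetrov, 2015)
$$F_{\rm clique}(A)=\sum_{a,i}\phi_a(i)[(a,i)\in A]+\sum_cw_c\sum_i\left(\frac{|A\cap(c\times\{i\})|}{|c|}-[c\times\{i\}\subseteq A]\right).$$
On $\Delta$, clique $c$ contributes $w_c(1-\sum_i\min_{a\in c}y_{ai})$ to $f_{\rm clique}$. Let $\gamma_{L,k}$ be the integrality gap of $\min_\Delta f_{\rm clique}$ on this class.

**Proposition 4.** *Proposition 3 holds for this class, with $F_{\rm clique}$ and $\gamma_{L,k}$ in place of $F_{\rm tree}$ and $\gamma_d$.* (Proof in appendix)

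## 7 A Tighter Extension for Dense CRFs

We now show that Proposition 2 fails without subdivision.

**Construction** Use the 1-of-$L$ encoding with $L\ge107$ and $N\ge\binom{107}2+\binom73=5706$. Name some variables by the 2-element subsets of $\{1,\dots,107\}$, and 35 others by the 3-element subsets of $\{1,\dots,7\}$. Call these *pairs* and *triples*. An element $(a,i)$ of a pair or triple $a$ is *proper* if $i\in a$. For a set $A$, define:

- $\Psi(A)$, the number of labels $i\le107$ for which $A$ contains all proper pair elements with label $i$;
- $u(A)$, the number of labels $i\le7$ for which $A$ contains no proper triple element with label $i$;
- $n_+(A)$ and $n_-(A)$, the numbers of proper and improper triple elements in $A$.

Set
$$\chi=u-2-n_-,\qquad \tilde\chi=u+n_+-37,\qquad G=\Psi\chi-\max(-37\Psi,\ \tilde\chi).$$

**Proposition 5.** *Let $L\ge107$ and $N\ge5706$, and give every two variables any positive Potts weight. There are nonnegative unary potentials and $\eta>0$ such that $F=F_{\rm Potts}+\eta G$ is an extension of the resulting energy $E$, and $\min_\Delta f>\mathrm{LP}(E)$. Consequently, for the Potts energies $\lambda E$,*
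$$U_1(\lambda F_{\rm Potts})-U_1(\lambda F)\to\infty\qquad\text{as }\lambda\to\infty.$$
(Proof in appendix)

The family that uses $\lambda F$ on these instances for large $\lambda$, and $F_{\rm Potts}$ elsewhere, is never worse than $F_{\rm Potts}$ and is sometimes better.

## 8 Discussion

For tree metrics, the integrality gap limits all submodular extensions in tree encodings, however much computation is spent on them. On particular instances, an extension can nevertheless exceed the LP.

Three questions remain open. First, our proof needs a tree encoding shared by all variables. The hardness argument also covers other efficiently computable encodings, and we do not know an unconditional version for those. Second, the proof uses compactness and gives no explicit value of $n_0$. Third, we have not determined the least number of labels for which an improvement as in Proposition 5 exists, or how large the relative gain can be.

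# Appendix

## A Proofs for Wires

**The Lattice of an Encoding** Let $\Lambda$ be the family generated by $p_1,\dots,p_L$ under union and intersection. Nodes with the same leaves below them lie in the same members of $\Lambda$, and nodes above all leaves lie in every member. To describe $\Lambda$ up to isomorphism, we may therefore contract the tree until every internal node, including the root, has at least two children. Only finitely many such trees have leaf set $\mathcal L$.

In the contracted tree, the path to any node, including the empty path to the root, has the form $p_i\cap p_j$. Hence $\Lambda$ consists of all sets of non-root nodes that are closed under taking non-root ancestors. Such a set has at most $L$ lowest nodes, so
$$\text{every }B\in\Lambda\text{ is a union of }L\text{ sets }p_i\cap p_j\text{, with repetitions allowed.}\tag{4}$$
We write $\top$ for the set of all non-root nodes, and we identify the label $i$ with $p_i$.

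**Configurations** A *configuration* gives each core variable $a$ a value $A_a\in\Lambda$. It gives each wire $e$ a finite word over $\Lambda$ that starts with $A_{a_e}$ and ends with $A_{b_e}$. Two configurations are *aligned* if their words have equal lengths, wire by wire. Their union and intersection are then taken entry by entry.

**Lemma 1.** *Let $h$ be a real function on configurations with the following properties.*

- *(H1) $h\ge0$.*
- *(H2) $h(P)+h(Q)\ge h(P\cup Q)+h(P\cap Q)$ whenever $P$ and $Q$ are aligned.*
- *(H3) Replacing a letter by two consecutive copies of it does not change $h$.*
- *(H4) There is a function $\Phi$ on core labelings such that, when all core values and letters are labels, $h$ equals $\Phi(x)$ plus the sum of $d_e(i,j)$ over all wires $e$ and all consecutive letters $i,j$ on $e$.*

*Then $\mathbb E_\nu\Phi\ge0$ for every balanced $\nu$.*

*Proof.* In Steps 1–5 we fix a wire $e$ and display only a block of consecutive letters of its word. The rest of the configuration is the *context*. It is arbitrary, and it is the same in all terms of a formula. We use (H3) without comment.

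**Step 1: exchange and refinement.** Let $B,B'\in\Lambda$, $C=B\cap B'$ and $D=B\cup B'$. We claim that
$$h(B,B')=h(B,C,B')=h(B,D,B').\tag{5}$$
For $X\in\{C,D\}$, apply (H2) to $(B,X,B',B')$ and $(B,B,X,B')$. Their union and intersection are, in some order, $(B,B,B',B')$ and $(B,X,X,B')$. Hence $h(B,X,B')\ge h(B,B')$. Applying (H2) to $(B,B,B')$ and $(B,B',B')$ gives
$$2h(B,B')\ge h(B,C,B')+h(B,D,B').$$
Together these prove (5).

Next, for any $C\subseteq B\subseteq D$ in $\Lambda$,
$$h(D,B,C)\le h(D,C),\qquad h(C,B,D)\le h(C,D).\tag{6}$$
Indeed, $(D,D,C,C)$ and $(D,B,B,C)$ have union $(D,D,B,C)$ and intersection $(D,B,C,C)$. This gives the first inequality. The reversed words give the second.

**Step 2: insertion into a monotone step.** Suppose that $B$ and $B'$ are comparable, and that every letter of a word $\omega$ lies between them. We claim that
$$h(B,\omega,B')-h(B,B')\quad\text{does not depend on the context.}\tag{7}$$
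Any two contexts can be aligned by repeating letters, and each can then be compared with their union. So it suffices to treat aligned contexts $K\subseteq K'$. For words $\xi$ of the same length as $\omega$, put
$$\rho(\xi)=h_{K'}(B,\xi,B')-h_K(B,\xi,B').$$
By (H2), $\rho$ is non-increasing under inclusion. At both $\xi=(B,\dots,B)$ and $\xi=(B',\dots,B')$ it equals $h_{K'}(B,B')-h_K(B,B')$. It therefore has this value at $\omega$, which proves (7).

**Step 3: the cost of an oscillation.** By (7),
$$\beta(B)=h(\top,B,\top,\emptyset)-h(\top,\emptyset)$$
depends only on $B$ and the wire. Moreover,
$$h(\top,B,\top,B)-h(\top,B)=h(B,\top,B,\top)-h(B,\top)=\beta(B).\tag{8}$$
Both differences are independent of the context by (7). In a suitable context, each is $h(\top,B,\top,B,\top,\emptyset)-h(\top,B,\top,\emptyset)$. This is the defining difference of $\beta(B)$ preceded by the letters $\top,B$.

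Apply (H2) to $(B,\top,B,B,B)$ and $(B,B,B,\top,B)$, and then use (8). We obtain $2h(B,\top,B)\ge h(B,\top,B)+\beta(B)+h(B)$. The same argument applies with $B$ and $\top$ interchanged. Thus
$$h(B,\top,B)\ge h(B)+\beta(B),\qquad h(\top,B,\top)\ge h(\top)+\beta(B).\tag{9}$$

**Step 4: $\beta$ is modular.** Suppose that $B\cup B'=\top$, and let $C=B\cap B'$. Applying (H2) to $(\top,B,\top,\emptyset)$ and $(\top,B',\top,\emptyset)$ gives $\beta(C)\le\beta(B)+\beta(B')$. Conversely, (6), (5) and two uses of the definition of $\beta$ give
$$h(\top,C,\top,\emptyset)\ge h(\top,B,C,B',\top,\emptyset)=h(\top,B,\top,B',\top,\emptyset)=h(\top,\emptyset)+\beta(B)+\beta(B').$$
So $\beta(C)=\beta(B)+\beta(B')$. Also $\beta(\top)=0$.

Let $D_v$ consist of $v$ and its descendants. For $B\in\Lambda$, the set $\top\setminus B$ is the disjoint union of the sets $D_v$ over its topmost nodes $v$. By induction, $\beta(B)$ is the sum of $\beta(\top\setminus D_v)$ over those nodes. Telescoping within each $D_v$ gives
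$$\beta(B)=\sum_{v\in\top\setminus B}b_v,\qquad b_v=\beta(\top\setminus D_v)-\sum_{v'\text{ child of }v}\beta(\top\setminus D_{v'}).\tag{10}$$

**Step 5: the cost of a separator between labels.** Call two labels *opposite* if they lie below different children of the root. For opposite $i,j$, order the children at each node so that the left-to-right order $k_1,\dots,k_L$ of the leaves starts at $i$ and ends at $j$. Put $J_{q,r}=k_q\cup\dots\cup k_r$ for $q\le r$. The leaves below any node are consecutive, so for $q<r<L$,
$$J_{q,r}\cap J_{q+1,r+1}=J_{q+1,r},\qquad J_{q,r}\cup J_{q+1,r+1}=J_{q,r+1}.\tag{11}$$

Consider walks from $(1,1)$ to $(L,L)$ that stay in $\{q\le r\}$ and raise one index by one at each step. Each walk spells a word in the letters $J_{q,r}$. The walk that alternately raises $r$ and $q$ spells $(k_1,k_1\cup k_2,k_2,\dots,k_L)$. By (5), its value is $h(k_1,\dots,k_L)$.

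By (5) and (11), a $q$-step followed by an $r$-step can be swapped without changing $h$. Repeating this puts all $r$-steps first. The word then increases from $i$ to $\top$ and decreases to $j$. Two applications of (7) now give a constant $c(i,j)$ such that, in every context,
$$h(i,\top,j)=h(k_1,\dots,k_L)+c(i,j).\tag{12}$$

Define $\tau(i,j)=c(i,j)+\sum_{q<L}d_e(k_q,k_{q+1})$. We claim that
$$\tau(i,j)+\tau(j,i)\le\beta(i)+\beta(j).\tag{13}$$
Take a context that consists of labels, and apply (H2) to
$$(i,\top,j,\top,\top,\top,j)\qquad\text{and}\qquad(i,\top,\top,\top,i,\top,j).$$
By (8), their values are $h(i,\top,j)+\beta(j)$ and $h(i,\top,j)+\beta(i)$. Their union has value $h(i,\top,j)$. Their intersection is $(i,\top,j,\top,i,\top,j)$. By (12) and (H4), its value is $h(i,\top,j)+\tau(j,i)+\tau(i,j)$. This proves (13).

If $i,j$ are not opposite, which includes the case $i=j$, choose a label $k$ opposite to both. Use the same $k$ for $(j,i)$, and define
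$$\tau(i,j)=\tau(i,k)+\tau(k,j)-\beta(k).$$
Then (13) still holds. Also, (9) gives
$$h(i,\top,j)\le h(i,\top,k,\top,j)-\beta(k).\tag{14}$$

**Step 6: conclusion.** We now write $\beta_e$ and $\tau_e$ for the functions belonging to wire $e$. Given core values $A$, let $\Gamma(A)$ be the value of $h$ when each wire $e$ carries the word $(A_{a_e},\top,A_{b_e})$. By (H2), $\Gamma$ is submodular.

For a core labeling $x$, apply (14) where needed and then (12), one wire at a time. By (H4),
$$\Gamma(x)\le\Phi(x)+\sum_e\tau_e(x_{a_e},x_{b_e}).$$
Since $\nu$ is balanced, (13) gives
$$\mathbb E_\nu\Gamma\le\mathbb E_\nu\Phi+\sum_e\mathbb E_\nu\beta_e(x_{a_e}).\tag{15}$$

Let $A^\theta$ be the level sets of Property 2 for $x\sim\nu$. The ends of a wire have equal marginals, so $A^\theta_{a_e}=A^\theta_{b_e}$. Removing the separators one at a time by (9), and then using (H1), gives
$$\Gamma(A^\theta)\ge\sum_e\beta_e(A^\theta_{a_e}).$$
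Property 2 and (10) therefore imply
$$\mathbb E_\nu\Gamma\ge\sum_e\int_0^1\beta_e(A^\theta_{a_e})\,d\theta=\sum_e\mathbb E_\nu\beta_e(x_{a_e}).$$
Comparison with (15) gives $\mathbb E_\nu\Phi\ge0$. ∎

**Proof of Proposition 1.** We first prove the following claim. For $\epsilon,\delta>0$ and all sufficiently large $n$,
$$f(y^\nu)\le\mathbb E_\nu E^\circ+\epsilon\tag{16}$$
for every extension $F$ of $E^{[n]}$ and every balanced $\nu$ that gives each core labeling probability at least $\delta$.

Suppose that (16) fails for infinitely many $n$. Choose a violating pair $(F,\nu)$ for each such $n$. Pass to an infinite set of $n$ on which the contracted encoding tree is the same, and fix a non-principal ultrafilter on $\mathbb N$ containing this set. All limits below are along this ultrafilter. They exist for bounded sequences and preserve sums, products and weak inequalities. This way of obtaining invariance is the standard construction of a spreading model (Brunel and Sucheston, 1974).

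*Normalisation.* For each $n$, write $y=y^\nu$ and $m=f(y)$. By Property 1, there is $s\in EP(F)$ with $\sum_a\langle\sigma_a,y_a\rangle=m$. Put $\bar\sigma_a(i)=\sigma_a(i)-\langle\sigma_a,y_a\rangle$. The function $H_n=F-s$ is nonnegative and submodular, and
$$H_n(A_x)=E^{[n]}(x)-m-\sum_a\bar\sigma_a(x_a).\tag{17}$$

*Bounds independent of $n$.* Let $I$ be empty, or a single core variable, or an interval of interior variables on one wire. Draw the core labels from $\nu$, and give the interior of each wire $e$ the label $x_{a_e}$. This random labeling has marginals $y$. Now overwrite $I$ with a fixed label $i$.

Each wire has at most three edges with unequal labels. The energy is therefore at most a constant $M$ independent of $n$. Taking expectations in (17) gives
$$m+\sum_{a\in I}\bar\sigma_a(i)\le M.$$
Since (16) fails, $m\ge\min E^\circ$. So $m$ is bounded, and the sums $\sum_{a\in I}\bar\sigma_a(i)$ are bounded above. These sums have mean zero over $i$ under the common marginal on $I$, whose entries are at least $\delta$. Hence they are also bounded below.

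Number the variables of wire $e$ from $0$ to $n$. For $1\le t\le n$, let $S_e(t,i)$ be the sum of $\bar\sigma_a(i)$ over positions $1,\dots,t-1$. We have shown that $m$, the core values $\bar\sigma_a(i)$ and all $S_e(t,i)$ are bounded uniformly in $n$ and $t$.

*Placing a configuration.* To place a word $(B_0,\dots,B_k)$ on a wire, choose breakpoints $1\le t_1<\dots<t_k\le n$. Position $r$ receives $B_q$, where $q$ is the number of breakpoints that are at most $r$. For a word of labels $(i_0,\dots,i_k)$, the interior of the wire contributes
$$S_e(n,i_k)+\sum_{q=1}^k\big(S_e(t_q,i_{q-1})-S_e(t_q,i_q)\big)\tag{18}$$
to the last sum in (17). Thus, for a fixed configuration of labels, $H_n$ is bounded uniformly in $n$ and the breakpoints.

The same holds for every fixed configuration. By (4), it is a union of $L$ intersections of pairs of label configurations, all placed with the same breakpoints. For a nonnegative submodular function, the values at $P\cup Q$ and at $P\cap Q$ are each at most the sum of the values at $P$ and $Q$.

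*The limit.* List the breakpoints of a configuration $P$ wire by wire, in a fixed order of the wires, as $t_1,\dots,t_K$. Define
$$h(P)=\lim_{t_1}\cdots\lim_{t_K}\lim_n H_n(P\text{ placed at }t_1,\dots,t_K).$$
Only tuples with $t_1<\dots<t_K\le n$ affect this limit.

Property (H1) is immediate. Property (H2) follows by placing aligned configurations at the same breakpoints. A breakpoint between equal letters has no effect on the placed set, so its limit can be dropped. This gives (H3).

Put $S_e^\infty(i)=\lim_nS_e(n,i)$ and $S_e^*(i)=\lim_t\lim_nS_e(t,i)$. In the limit, the sum in (18) telescopes. So (H4) holds with
$$\Phi(x)=E^\circ(x)-\lim_n m-\sum_{a\text{ core}}\lim_n\bar\sigma_a(x_a)-\sum_e\big(S^\infty_e(x_{b_e})+S^*_e(x_{a_e})-S^*_e(x_{b_e})\big).$$
The distribution $\nu^*=\lim_n\nu$ is balanced. Every term in the last two sums has mean zero under $\nu^*$, because the corresponding term has mean zero under $\nu$ before the limits are taken. Hence
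$$\mathbb E_{\nu^*}\Phi=\lim_n(\mathbb E_\nu E^\circ-m)\le-\epsilon.$$
This contradicts Lemma 1 and proves (16).

*Arbitrary balanced distributions.* Choose $\eta\in(0,1)$ with $\eta(\max E^\circ-\min E^\circ)\le\epsilon/2$. Given a balanced $\nu$, let $\nu'=(1-\eta)\nu+\eta\cdot\mathrm{uniform}$. Then $\nu'$ is balanced, and its probabilities are at least a constant $\delta>0$ independent of $\nu$. By concavity of entropy, $\mathcal H(y^{\nu'})\ge\mathcal H(y^\nu)$.

For large $n$, (16) with $\epsilon/2$ gives $f(y^{\nu'})\le\mathbb E_\nu E^\circ+\epsilon$. Substituting $y^{\nu'}$ in (1) proves the proposition. ∎

## B Proofs for Potts, Hierarchical Potts and $P^n$ Potts Models

**Remark 1.** Any two label distributions $y_a,y_b$ have a coupling with $\mathbb E\,d(x_a,x_b)=W(y_a,y_b)$. This is the classical formula for transport on a tree. Working from the leaves upward, match as much mass as possible inside each subtree. The mass left unmatched below $v$ is $|y_a(v)-y_b(v)|$, and this is the probability that exactly one of the two labels lies below $v$.

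**Proof of Proposition 2.** Let $n\ge3$. Take as the core the original variables and their neighbours in $E_n$. Let $E^\circ$ consist of the unary potentials and the edges incident to original variables. Its graph is a disjoint union of stars, and it does not depend on $n$. The remaining $n-2$ edges of each path form a wire between two different stars. Thus $E_n=E^{[n-2]}$.

Fix $T\ge0$, and let $y$ attain the maximum in (1) for $F_{\rm tree}(E_n)$. Consider a path with distributions $y_0,\dots,y_n$, and replace $y_1,\dots,y_{n-1}$ by their average $\bar y$. The entropy does not decrease. By convexity and the triangle inequality,
$$W(y_0,\bar y)+W(\bar y,y_n)\le\frac1{n-1}\sum_{t=1}^{n-1}\big(W(y_0,y_t)+W(y_t,y_n)\big)\le\sum_{t=1}^nW(y_{t-1},y_t).$$
So we may assume that $y$ is constant on the interior of each path.

Define $\nu$ by sampling the stars independently. In each star, draw the centre $a$ from $y_a$. Then draw each neighbour from its conditional law under the coupling of Remark 1. The two ends of each wire are independent and identically distributed, so $\nu$ is balanced. Moreover $y^\nu=y$ and $\mathbb E_\nu E^\circ=f_{\rm tree}(y)$.

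The threshold in Proposition 1 does not depend on $\nu$, $T$ or $F$. For large $n$ we therefore have
$$U_T(F)\ge T\,\mathcal H(y)-f_{\rm tree}(y)-\epsilon=U_T(F_{\rm tree}(E_n))-\epsilon.\qquad∎$$

**Proof of Proposition 3.** Statement 3 clearly implies statement 1.

Assume statement 2. Using (2), the definition of $\gamma_d$ and $\log Z(E)\ge-\min E$, we get
$$U_1(F_{\rm tree})\le N\log L-\mathrm{LP}(E)\le\kappa N-\frac{\min E}\alpha\le\kappa N+\frac{\log Z(E)}\alpha.$$
This is statement 3.

Now let $\mathcal F$ be $(\alpha,\kappa)$-accurate. Fix $E\in\mathcal E_d$ and $\epsilon>0$. Copying the distribution of one endpoint along each path shows that $\mathrm{LP}(E_n)\le\mathrm{LP}(E)$. Proposition 2 at $T=0$ thus gives an energy $E'=E_n$ in the class, on $N'$ variables, such that
$$\min E'=\min E,\qquad \min_\Delta f\le\mathrm{LP}(E)+\epsilon\quad\text{for every extension }F\text{ of }E'.\tag{19}$$
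For every $\lambda>0$, the function $\mathcal F(\lambda E')/\lambda$ is an extension of $E'$. By (2), (19) and (3),
$$-\lambda(\mathrm{LP}(E)+\epsilon)\le U_1(\mathcal F(\lambda E'))\le\frac{N'\log L-\lambda\min E}{\alpha}+\kappa N'.$$
Divide by $\lambda$, let $\lambda\to\infty$, and then let $\epsilon\to0$. We obtain $\min E\le\alpha\,\mathrm{LP}(E)$, so $\alpha\ge\gamma_d$.

Finally, take a path on $N$ variables with zero unary potentials and edge weights $\lambda$. The uniform point of $\Delta$ is the average of the $L$ constant labelings, which have energy zero. By convexity, every extension has $f\le0$ there. So (1) gives $U_1\ge N\log L$. As $\lambda\to\infty$ we have $Z\to L$, and (3) yields
$$N\log L\le\alpha^{-1}\log L+\kappa N.$$
Letting $N\to\infty$ gives $\kappa\ge\log L$. This proves statement 2. ∎

**Proof of Proposition 4.** Here $\mathrm{LP}(E)=\min_\Delta f_{\rm clique}$. The class is closed under positive scaling and contains the Potts paths. The preceding proof therefore applies once we establish (19).

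Move each clique potential to private copies of its variables. Join each copy in clique $c$ to its original by a wire with potential $w_c[i\ne j]$. The resulting energy $E^{[n]}$ is in the class. If a wire of $c$ is not constant, it costs at least $w_c$. If all wires of $c$ are constant, the clique pays its original cost. Hence $\min E^{[n]}=\min E$.

Let $y$ minimise $f_{\rm clique}$ for $E$. Sample the originals and the groups of copies independently, with marginals $y$. Within the group for $c$, give all copies label $i$ with probability $\min_{a\in c}y_{ai}$. With the remaining probability, sample them independently from their normalised residual marginals. The resulting $\nu$ is balanced and satisfies $\mathbb E_\nu E^\circ\le\mathrm{LP}(E)$. Proposition 1 at $T=0$ gives (19) with $E'=E^{[n]}$ for large $n$. ∎

## C Proof for Dense CRFs

**Proof of Proposition 5.**

*The function $G$ vanishes on labelings.* On a labeling, $\Psi\in\{0,1\}$, because the pair $\{i,j\}$ cannot take both labels $i$ and $j$. Also $n_++n_-=35$, so $\tilde\chi=\chi\ge-37$. Every triple contained in the set of labels counted by $u$ must take an improper label. Hence
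$$\chi\le u-2-\binom u3\le0.$$
If $\Psi=0$, then $G=-\max(0,\chi)=0$. If $\Psi=1$, then $G=\chi-\max(-37,\chi)=0$. Finally, $G(\emptyset)=-\max(0,-30)=0$.

*Submodularity.* A set function $F$ is submodular exactly when all its second differences
$$F(A\cup\{v,v'\})-F(A\cup\{v\})-F(A\cup\{v'\})+F(A),\qquad v\ne v',\ \ v,v'\notin A,$$
are nonpositive. Write
$$G=\Psi\cdot(\chi+37)-\max(0,\ 37\Psi+\tilde\chi).$$
The function $\Psi$ is a sum of indicators of the form $[S\subseteq A]$, so it is nondecreasing and supermodular. The function $u$ is a sum of indicators of the form $[S\cap A=\emptyset]$, so $u$ and $\tilde\chi$ are supermodular. Adding a proper triple element raises $n_+$ by one and lowers $u$ by at most one, so $\tilde\chi$ is nondecreasing. A nondecreasing convex function of a nondecreasing supermodular function is supermodular. Thus $-\max(0,37\Psi+\tilde\chi)$ is submodular.

Now let $v,v'$ have different labels. Each of $\Psi$ and $\chi$ is a sum of functions that involve one label each, so their second differences in $v,v'$ vanish. The function $\Psi$ is nondecreasing and depends only on pair elements. The function $\chi$ is non-increasing and depends only on triple elements.

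The second difference of $\Psi\cdot(\chi+37)$ is therefore zero, unless one of $v,v'$ is a pair element and the other is a triple element. In that case it is the product of a nonnegative and a nonpositive first difference. Hence $G$ has nonpositive second differences across different labels, where those of $F_{\rm Potts}$ vanish.

For $v=(a,i)$ and $v'=(b,i)$, the second difference of $F_{\rm Potts}$ is $-w_{ab}<0$. It follows that $F_{\rm Potts}+\eta G$ is an extension for all sufficiently small $\eta>0$, whatever the unary potentials.

*A point of improvement.* Let $\hat G$ be the Lovász extension of $G$. Let $y$ give each pair and triple the uniform distribution on its proper labels, and let it be arbitrary on the other variables. Its level sets have the following values.

| Threshold | $\Psi$ | $\chi$ | $\tilde\chi$ | $G$ |
|---|---|---|---|---|
| $0\le\theta<1/3$ | $107$ | $-2$ | $68$ | $-282$ |
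| $1/3\le\theta<1/2$ | $107$ | $5$ | $-30$ | $565$ |
| $1/2\le\theta<1$ | $0$ | $5$ | $-30$ | $0$ |

Thus $\hat G(y)=-282/3+565/6=1/6>0$.

*Choice of unary potentials.* Let $f_0$ be $f_{\rm Potts}$ with zero unary potentials. It is convex and piecewise linear on $\Delta$. So $(y,f_0(y))$ is a convex combination of vertices of its epigraph. Since $f_0+\eta\hat G$ is convex and $\hat G(y)>0$, one of these vertices, $(y^*,f_0(y^*))$, has $\hat G(y^*)>0$.

Every vertex of a polyhedron is exposed. Hence there are unary potentials for which $y^*$ is the unique minimiser of $f_{\rm Potts}$ on $\Delta$. Adding a constant makes them nonnegative.

On a relatively open neighbourhood of $y^*$ we have $\hat G\ge\hat G(y^*)/2$. Outside this neighbourhood, $f_{\rm Potts}$ exceeds $\mathrm{LP}(E)$ by a positive constant, and $\hat G$ is bounded. For small enough $\eta>0$ it follows that
$$\min_\Delta\,(f_{\rm Potts}+\eta\hat G)=\mathrm{LP}(E)+c\qquad\text{with }c>0.$$
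By (2), $U_1(\lambda F_{\rm Potts})-U_1(\lambda F)\ge\lambda c-N\log L$, which tends to infinity with $\lambda$. ∎
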